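# A Short Proof of the Partial Ranking Characterization for Resource Allocation Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

De Waegenaere and Wielhouwer showed that a separable resource allocation problem with bounded variables can be solved by finding the root of one strictly decreasing function, whatever correct information on binding bounds is built into that function. We give a short, self-contained proof of this characterization. We assume, as they do, that resource usage is increasing, that the marginal cost per unit of resource is continuous, strictly increasing and nonpositive, and that the resource does not suffice for all upper bounds. Bounds may be infinite. The proof uses one exchange of resource and one componentwise comparison, and needs neither the Karush-Kuhn-Tucker theorem nor duality. When no variable is fixed and the required function values are defined, the same comparison yields their rules for detecting binding bounds and the correctness of their algorithm.

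## 1 Introduction

The subject of this note is the problem

$$
\min\ f(d):=\sum_{k=1}^N f_k(d_k)\quad\text{s.t.}\quad G(d):=\sum_{k=1}^N g_k(d_k)\le D,\qquad l_k\le d_k\le u_k\quad(k=1,\dots,N), \tag{1}
$$

where $l_k=-\infty$ and $u_k=+\infty$ are allowed. Patriksson (2008) surveys its history and applications.

Classical methods for (1) either solve several equations (Zipkin 1980, Bitran and Hax 1981) or sort the values of $f_k'/g_k'$ at the bounds (Nielsen and Zenios 1992). Kiwiel (2008) treats linear-time methods for the quadratic case. De Waegenaere and Wielhouwer (2001), henceforth DW, solve a single equation and sort only partially. Their main theorem describes the optimum through the root of a function $\Psi_J$ of one variable $d_J$, and the formula for $\Psi_J$ shortens as more is learned about the bounds. A later version (De Waegenaere and Wielhouwer 2012) uses median searches.

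DW derive their theorem from the Karush-Kuhn-Tucker (KKT) conditions of a reduced problem, with a case analysis on the multipliers. The shorter treatments of breakpoint search by Wright and Rohal (2014) and Patriksson and Strömberg (2015) concern finite bounds. They start from duality or the KKT conditions, which already supply the optimal multiplier.

Our proof rests on two observations.

- Among the variables that are below their upper bound at the optimum, take one with the smallest ratio $f_k'/g_k'$. This one choice supplies both the multiplier and an index $J$ for which $\Psi_J$ has a root.
- Every vector formed in evaluating a function $\Psi_J$ within its bounds lies componentwise above or componentwise below the optimum. The sign of $\Psi_J$ tells which, and a zero forces equality.

The tools are classical. The exchange step is the argument behind Gibbs' lemma (Danskin 1967), the sufficiency step is that of Everett (1963), and monotonicity in the multiplier underlies all breakpoint searches. Our contribution is the short route from these ideas to the full statements of DW. No result from the cited works is used in the proofs.

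Section 2 proves the characterization and the rules for detecting binding bounds. Section 3 treats the algorithm. Section 4 bounds its expected effort and compares our proof with earlier ones, and Section 5 concludes. Theorems 1–3 and Proposition 1 carry the same numbers as in DW.

## 2 Characterization of the optimal solution

Intervals such as $[l_k,u_k]$ contain real numbers only, and the value of a function at an infinite bound is its limit. Let $f_k$ and $g_k$ be differentiable on an interval $I_k\supseteq[l_k,u_k]$, with $g_k'>0$. We assume that

$$F_k:=f_k'/g_k'$$

is continuous and strictly increasing on $I_k$, and nonpositive on $[l_k,u_k]$. We also assume that

$$G(u)>D. \tag{2}$$

If (2) fails, then $u$ is optimal when it is finite, and there is no optimum otherwise. These assumptions cover the setting in which DW state their theorems. Remark 2 deals with the other sign patterns that they mention.

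By Cauchy's mean value theorem, for $y\ne s$ in $I_k$,

$$f_k(y)-f_k(s)=F_k(c)\,\big(g_k(y)-g_k(s)\big)\quad\text{for some $c$ strictly between $s$ and $y$.} \tag{3}$$

If $t$ lies below (above) the range of $F_k$, let $F_k^{-1}(t)$ be the left (right) end point of $I_k$, which may be infinite. Then $F_k^{-1}$ is continuous and nondecreasing, and so is

$$x_k(t):=\min\{\max\{F_k^{-1}(t),\,l_k\},\,u_k\}. \tag{4}$$

For $s\in[l_k,u_k]$, this definition says that $s=x_k(t)$ if and only if

$$s>l_k\ \Rightarrow\ F_k(s)\le t\qquad\text{and}\qquad s<u_k\ \Rightarrow\ F_k(s)\ge t. \tag{5}$$

In particular, $x_k(F_k(s))=s$.

**Lemma 1.** *A vector $d$ within the bounds is optimal if and only if $G(d)=D$ and $d=x(F_J(d_J))$ for some $J$. It is then the only optimum.*

**Proof.** Suppose that $G(d)=D$ and $d=x(t)$ with $t=F_J(d_J)\le0$. Let $y\ne d$ be feasible, and apply (3) to $y_k$ and $d_k$. By (5), $F_k(c)>t$ if $y_k>d_k$, and $F_k(c)<t$ if $y_k<d_k$. Summing over $k$ gives

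$$f(y)-f(d)>t\,\big(G(y)-D\big)\ge0 .$$

So $d$ is the unique optimum.

Conversely, let $d$ be optimal. By (2), some variable is below its upper bound. Among such variables choose $J$ with the smallest value $t:=F_J(d_J)$. Raising $d_J$ lowers the cost, so $G(d)=D$. The second implication in (5) holds for every $d_k$ by the choice of $J$.

If the first fails, then $d_k>l_k$ and $F_k(d_k)>t$ for some $k\ne J$. Lower $d_k$ and raise $d_J$ so that a small amount $\varepsilon>0$ of resource passes from $k$ to $J$. The new vector is feasible. By (3), the cost changes by $\varepsilon\,(F_J(c_J)-F_k(c_k))$, where $c_J\to d_J$ and $c_k\to d_k$ as $\varepsilon\to0$. This is negative for small $\varepsilon$, a contradiction. Hence $d=x(t)$. ∎

Following DW, we record information on the bounds in four sets:

- $K_{lb}$ and $K_{ub}$ contain the variables whose lower, respectively upper, bound is known to be binding;
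- $K_{lnb}$ and $K_{unb}$ contain the variables whose lower, respectively upper, bound is known not to be binding.

Put $K_{bnb}=K_{lnb}\cap K_{unb}$. The information is *correct* if it is true of the optimum, where "binding" means that the bound holds with equality. Infinite bounds always count as not binding. If there is no optimum, correct information contains nothing more.

Set $\xi_k(t)=l_k$ for $k\in K_{lb}$, and $\xi_k(t)=u_k$ for $k\in K_{ub}$. For every other $k$, let $\xi_k(t)$ be the expression (4), with the maximum omitted if $k\in K_{lnb}$ and the minimum omitted if $k\in K_{unb}$. Each $\xi_k$ is continuous and nondecreasing. Define

$$\Psi_J(s):=D-g_J(s)-\sum_{k\ne J}g_k\big(\xi_k(F_J(s))\big) \tag{6}$$

for those $s\in I_J$ at which all arguments lie in the intervals $I_k$. We call the vector of these arguments the *trial vector* of $(J,s)$.

**Theorem 1.** *Suppose that the information is correct.*

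*i) Each $\Psi_J$ is continuous and strictly decreasing on its domain, and so has at most one root.*

*ii) Let $P$ be the set of indices $J$ for which $\Psi_J$ has a root in $[l_J,u_J]$. An optimum exists if and only if $P\neq\emptyset$. For every $J\in P$ it is given by*

$$d_J=\Psi_J^{-1}(0),\qquad d_k=\xi_k(F_J(d_J))\quad(k\ne J).$$

*iii) If $\Psi_J$ is defined throughout $[l_J,u_J]$, then $J\in P$ if and only if $\Psi_J(u_J)<0<\Psi_J(l_J)$ or $\Psi_J$ vanishes at a finite bound of variable $J$.*

DW take for granted that $\Psi_J$ is defined throughout $[l_J,u_J]$, and use the test in iii) as the definition of $P$. So Theorem 1 contains their statement.

**Proof.** Part i) holds because $g_J$ is continuous and strictly increasing, while the other terms $g_k(\xi_k(F_J(s)))$ in (6) are continuous and nondecreasing. Part iii) follows from i) and the intermediate value theorem.

For ii), suppose first that there is no optimum. Then $\xi=x$. The trial vector of a root in $[l_J,u_J]$ would be optimal by Lemma 1, so $P=\emptyset$.

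Now let $d^*$ be the optimum. Lemma 1 gives $G(d^*)=D$ and an index $J^*$ such that $d^*=x(t^*)$ for $t^*:=F_{J^*}(d^*_{J^*})$. A bound that is not binding has no effect in (4) at $t^*$, and a binding bound is the value of (4) there. Therefore

$$\xi(t^*)=x(t^*)=d^*. \tag{7}$$

So $d^*$ is the trial vector of $(J^*,d^*_{J^*})$, and $J^*\in P$.

Finally, take any $J$ and any $s\in[l_J,u_J]$ in the domain of $\Psi_J$. With $t=F_J(s)$, the trial vector has coordinates $x_J(t)$ and $\xi_k(t)$, $k\ne J$. By (7) and monotonicity, it is componentwise at most $d^*$ if $t\le t^*$, and at least $d^*$ if $t\ge t^*$. Since $G$ is strictly increasing in each coordinate and $G(d^*)=D$,

$$
\begin{aligned}
\Psi_J(s)<0\ &\Rightarrow\ F_J(s)>t^*,\\
\Psi_J(s)>0\ &\Rightarrow\ F_J(s)<t^*,\\
\Psi_J(s)=0\ &\Rightarrow\ \text{the trial vector is } d^*.
\end{aligned} \tag{8}
$$

The last line completes the proof. ∎

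The first two lines of (8) give the rules by which new information is obtained. From here on we assume that $l_k<u_k$ for all $k$. The strict inequalities below require this, and fixed variables can be removed beforehand.

**Theorem 2.** *Suppose that the optimum $d^*$ exists and that the information is correct. Let $s\in[l_J,u_J]$ be in the domain of $\Psi_J$, and put $t=F_J(s)$.*

*i) If $\Psi_J(s)<0$, then $d_k^*=l_k$ whenever $F_k(l_k)\ge t$, and $d_k^*<u_k$ whenever $F_k(u_k)\ge t$.*

*ii) If $\Psi_J(s)>0$, then $d_k^*=u_k$ whenever $F_k(u_k)\le t$, and $d_k^*>l_k$ whenever $F_k(l_k)\le t$.*

*iii) If $\Psi_J(s)=0$, then $d^*$ is the trial vector of $(J,s)$.*

*If $\Psi_J$ is defined throughout $[l_J,u_J]$, then $s$ may also be an infinite bound of variable $J$.*

**Proof.** In case i), (8) gives $t>t^*$. By (5), every $k$ satisfies $d_k^*=l_k$ or $F_k(d_k^*)\le t^*<t$, and both claims follow. Case ii) is symmetric, and iii) is part of (8).

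If $l_J=-\infty$, then $F_J(l_J)<F_J(d_J^*)\le t^*$ by (5). So $\Psi_J(l_J)>\Psi_J(d_J^*)\ge0$, and (8) remains true at $s=l_J$. The case $u_J=+\infty$ is symmetric. ∎

Taking $s=l_J$ and $s=u_J$ gives all five cases of Theorem 2 of DW.

**Remark 1.** One may instead read "not binding" as "having KKT multiplier zero". This makes a difference only if such a bound holds with equality, say for variable $J^*$. In that case $t^*=F_{J^*}(d^*_{J^*})$ is minus the multiplier of the resource constraint. We have $F_k(d_k^*)\le t^*$ on $K_{lnb}$ and $F_k(d_k^*)\ge t^*$ on $K_{unb}$. So (7) still holds, and the rest of the proof is unchanged.

**Remark 2.** DW also mention convex $f_k,g_k$ with $g_k'\ne0$ and $F_k$ continuous and invertible, where the functions $g_k\circ F_k^{-1}$ are all strictly increasing or all strictly decreasing. This reduces to our setting. Replacing $d_k$ by $-d_k$ where necessary gives $g_k'>0$ and leaves $g_k\circ F_k^{-1}$ unchanged.

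- If the $F_k$ increase, then lowering $d_k$ to $x_k(0)$ saves both cost and resource. There is thus no optimum if some $x_k(0)=-\infty$. Otherwise, replace $u_k$ by $x_k(0)$ and remove fixed variables, after which $F_k\le0$ on $[l_k,u_k]$.
- If the $F_k$ decrease, then each $f_k$ is strictly increasing. Indeed, $f_k'(s)\le0$ and convexity would give $F_k(y)\ge F_k(s)$ for $y>s$. So $l$ is the only candidate for an optimum.

## 3 The Algorithm

The *breakpoint* of a finite bound $b$ of variable $k$ is the number $F_k(b)$. For the evaluations below to make sense, we assume that $x(t)$ is finite at every breakpoint $t$. This is automatic if all bounds are finite, or if all $F_k$ have the same range. A bound is *open* until it has been declared binding or not binding. In these terms the algorithm of DW reads as follows.

**Algorithm DW-W**

**Step 0:** Declare the infinite bounds not binding.

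**Step 1:** If no bound is open, go to Step 3. Otherwise choose a variable $J$ with an open bound.

**Step 2:** For $b=l_J$ and then $b=u_J$, provided $b$ is still open, put $t=F_J(b)$ and *test* $b$ by evaluating $\Psi_J(b)$.

- If the value is zero, return the trial vector and stop.
- If it is negative, close all open bounds with breakpoint at least $t$: lower bounds as binding, upper bounds as not binding.
- If it is positive, close all open bounds with breakpoint at most $t$: upper bounds as binding, lower bounds as not binding.

Then go to Step 1.

**Step 3:** Choose any $J\in K_{bnb}$, find the root of $\Psi_J$ in $[l_J,u_J]$, and return its trial vector. If there is no such $J$ or no such root, report that there is no optimum.

Let $\alpha$ be the largest breakpoint tested so far with a positive result, and $\beta$ the smallest tested with a negative result. Initially $\alpha=-\infty$ and $\beta=+\infty$. The open bounds are exactly those with breakpoints in $(\alpha,\beta)$. Moreover,

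$$\xi(t)=x(t)\quad\text{for }t\in[\alpha,\beta]. \tag{9}$$

Indeed, a lower bound closed as binding has $F_k(l_k)\ge\beta\ge t$, so $x_k(t)=l_k$. One closed as not binding has $F_k(l_k)\le\alpha\le t$, so it has no effect in (4). Upper bounds are symmetric. Consequently a test at $t$ always has the value $\Phi(t):=D-G(x(t))$, which is nonincreasing in $t$.

**Theorem 3.** *Under the assumptions above, Algorithm DW-W executes Step 2 at most $N$ times. It returns the optimum if there is one, and otherwise reports that there is none.*

**Proof.** Each execution of Step 2 either stops the algorithm or leaves both bounds of $J$ closed.

Suppose that $d^*$ exists. By Theorem 2, the information stays correct and a zero in Step 2 returns $d^*$. By (8), $\alpha<t^*<\beta$ throughout. If Step 3 is reached, $t^*=F_{J^*}(d^*_{J^*})$ is therefore not a breakpoint, so $J^*\in K_{bnb}$. Every $J\in K_{bnb}$ has $F_J(d_J^*)=t^*$ by (5). Hence $d_J^*$ is the root of $\Psi_J$ by (7), and $d^*$ is returned.

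It remains to show that nothing is returned when there is no optimum. A returned trial vector has $G=D$. By (9) and monotonicity, a trial vector with $t=F_J(s)$ has $G<D$ if $t\le\alpha$, and $G>D$ if $t\ge\beta$. So a returned vector has $t\in(\alpha,\beta)$, equals $x(t)$, and is optimal by Lemma 1. ∎

## 4 Computational Efficiency and Comparison of Proofs

We first recover the expected-effort bounds of DW. The argument adapts the standard indicator analysis of the selection algorithm of Hoare (1961); see, for example, Har-Peled (2024).

**Proposition 1.** *Under the assumptions of Section 3, let $N\ge2$, and let Step 1 choose uniformly among the variables with an open bound.*

*i) The expected number of tests of lower bounds is less than $4\ln N$.*

*ii) The expected number of maxima computed in these tests is less than $4N$, and so is the expected number of minima.*

*The same holds for tests of upper bounds.*

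**Proof.** Equivalently, the variables take turns in a uniformly random order, and those without an open bound are skipped.

Call a finite bound *high* if $\Phi\le0$ at its breakpoint, and *low* otherwise. Form four lists: high lower, high upper, low lower and low upper bounds. Order the high lists by increasing breakpoint and the low lists by decreasing breakpoint.

A high bound can be closed only by a negative test, and a low bound only by a positive one. So once a bound is closed, all bounds behind it in its list are closed too. Hence the $i$th bound of a list can be open during the turn of $J$ only if none of the first $i$ variables of that list precedes $J$.

i) The $i$th bound of a list is thus tested with probability at most $1/i$. Summing over the two lists of lower bounds gives at most $\min\{N,\,2+2\ln N\}<4\ln N$.

ii) A test computes at most one maximum per open lower bound and one minimum per open upper bound. Take two lists, possibly equal, of lengths $p$ and $q$. Suppose that the $i$th bound of the first is tested while the $j$th bound of the second is open. Then the tested variable comes first in a fixed set of at least $\max\{i,j\}$ variables, which has probability at most $1/\max\{i,j\}$. Splitting the pairs into $j\le i$ and $j>i$ shows that

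$$\sum_{i\le p}\sum_{j\le q}\frac1{\max\{i,j\}}<p+q\qquad\text{unless }p=q=0.$$

Each count in ii) involves four pairs of lists, whose values $p+q$ add up to at most $4N$. Upper bounds are treated in the same way. ∎

### 4.1 Comparison with De Waegenaere and Wielhouwer

The table shows what replaces each part of the original argument.

| Task | DW | This note |
|---|---|---|
| Necessary condition | KKT theorem for a reduced problem | one exchange |
| Sufficiency | construct bound multipliers and check ten groups of conditions | sum (3) over $k$ |
| $P\neq\emptyset$ | three cases on the multipliers | the index already chosen for the exchange |
| Partial information | carried through the Lagrangian | the identity (7) |
| Theorem 2 | contradiction using a perturbed $\Psi_J$ | read off from (8) |

This comparison concerns the 2001 paper. We have not been able to consult the proofs in the 2012 version.

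### 4.2 Comparison with dual proofs

Patriksson and Strömberg (2015, Section 3) derive rules for fixing variables from the monotonicity of the allocation in the multiplier. Their Proposition 1 is the closest antecedent of our proof of Theorem 2. They assume finite bounds and the existence of an optimum, and take the KKT conditions as given. Wright and Rohal (2014) assume $G(l)<D<G(u)$ and invoke Lagrangian duality under Slater's condition.

To obtain Theorem 1 along these lines, one needs a multiplier theorem and then a further argument that some $\Psi_J$ has a root. The latter is not automatic, since an optimal multiplier need not correspond to any point of any interval $[l_J,u_J]$. The second half of Lemma 1 does both jobs at once. It needs no separate treatment of infinite bounds, of the case $G(l)=D$, or of an optimum with every variable at a bound.

### 4.3 Comparison with exchange arguments

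Optimality conditions based on exchanges are well known for linear resource usage; see Danskin (1967) and Condition 1 of Schoot Uiterkamp et al. (2020). Lemma 1 is such a condition, and we do not claim it as new. What matters here is its form: the multiplier is the marginal ratio of one named variable. Together with (7) and (8), this gives the statements about $P$ and about partial information.

## 5 Conclusion

Under the assumptions of Section 2, the characterization of DW follows from one exchange and one comparison. The exchange identifies a variable whose marginal ratio determines the whole optimum. The comparison shows that the sign of $\Psi_J$ tells on which side of the optimum a trial vector lies. With the further assumptions stated before Theorem 2 and in Section 3, the same two facts give the rules for closing bounds and the correctness of the algorithm.

## References

Bitran, G.R. and A.C. Hax (1981). Disaggregation and resource allocation using convex knapsack problems with bounded variables. *Management Science* 27, 431–441.

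Danskin, J.M. (1967). *The Theory of Max-Min and its Application to Weapons Allocation Problems*. Springer.

De Waegenaere, A. and J.L. Wielhouwer (2001). A partial ranking algorithm for resource allocation problems. CentER Discussion Paper 2001-40, Tilburg University.

De Waegenaere, A. and J.L. Wielhouwer (2012). A breakpoint search approach for convex resource allocation problems with bounded variables. *Optimization Letters* 6, 629–640.

Everett, H. (1963). Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Operations Research* 11, 399–417.

Har-Peled, S. (2024). Analyzing QuickSort and QuickSelect via expectation. Lecture notes, CS 574, University of Illinois.

Hoare, C.A.R. (1961). Algorithm 65: Find. *Communications of the ACM* 4, 321–322.

Kiwiel, K.C. (2008). Breakpoint searching algorithms for the continuous quadratic knapsack problem. *Mathematical Programming* 112, 473–491.

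Nielsen, S.S. and S.A. Zenios (1992). Massively parallel algorithms for singly constrained convex programs. *ORSA Journal on Computing* 4, 166–181.

Patriksson, M. (2008). A survey on the continuous nonlinear resource allocation problem. *European Journal of Operational Research* 185, 1–46.

Patriksson, M. and C. Strömberg (2015). Algorithms for the continuous nonlinear resource allocation problem—new implementations and numerical studies. arXiv:1501.07035.

Schoot Uiterkamp, M.H.H., M.E.T. Gerards and J.L. Hurink (2020). On a reduction for a class of resource allocation problems. arXiv:2008.11829.

Wright, S.E. and J.J. Rohal (2014). Solving the continuous nonlinear resource allocation problem with an interior point method. arXiv:1305.1284.

Zipkin, P.H. (1980). Simple ranking methods for allocation of one resource. *Management Science* 26, 34–43.
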